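# $H^2$ Regularity and Dirichlet Optimal Control for Symmetric Elliptic Systems on Convex Domains in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet problems and Dirichlet boundary control problems for symmetric strongly elliptic second order systems with constant coefficients are studied on arbitrary bounded convex domains in $\mathbb R^3$. Such a domain is shown to be $H^2$ regular for all these systems, of any size, if and only if the tangent cone at each of its vertices is a cone over an ellipse. In particular, every such domain without vertices is $H^2$ regular, also for anisotropic elasticity. For a fixed system, $H^2$ regularity is equivalent to a spectral condition at the vertices alone, and also to the $H^{1/2}$ estimate for the optimal control. The proof uses a normal trace theorem, which is established on all bounded Lipschitz domains. Consequences for finite element discretizations on convex polyhedra are derived.

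## 1 Introduction

We study the following control problem on a bounded convex domain $\Omega\subset\mathbb R^3$, with $\alpha>0$:

$$\text{Minimize } \tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|q\|_{L^2(\partial\Omega)}^2 \tag{1a}$$

subject to

$$Lu=0\ \text{ in }\Omega,\qquad u=q\ \text{ on }\partial\Omega,\qquad q_a\le q\le q_b. \tag{1b}$$

State and control take values in $\mathbb R^N$. The operator $L=-\sum_{j,k}A_{jk}\partial_j\partial_k$ has real constant $N\times N$ coefficients, and its symbol $A(\xi)=\sum A_{jk}\xi_j\xi_k$ is symmetric and positive definite for $\xi\in\mathbb R^3\setminus\{0\}$. We call such an operator a *symmetric elliptic system*. Anisotropic linear elasticity is an example.

For the Laplacian, the discretization of (1) is analyzed in [1, 3] on polygons, and by Pfefferer and Vexler [19] on convex polyhedra. The latter obtain convergence rates which depend on the edge angles but not on the vertices. Their analysis starts from a normal trace theorem and from *$H^2$ regularity*. This is the property that the solution of

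$$z\in H^1_0(\Omega),\qquad Lz=f \tag{2}$$

lies in $H^2(\Omega)$ for every $f\in L^2(\Omega)$.

For scalar equations, convexity implies $H^2$ regularity [10, 8]. The classical proof does not carry over to systems. On polyhedra, the question reduces to the spectra of edge and vertex pencils [5, 13, 16]. For non-polyhedral convex domains there are pointwise results in the plane [12] and for the biharmonic operator [14]. We are not aware of a criterion for general systems on general convex domains. The aim of this paper is to give one, and to determine the convex domains on which it holds for every system.

A boundary point is called a *vertex* if its closed tangent cone contains no line. A cone is called *elliptic* if it is the image of a circular cone under an invertible linear map. Our main results are as follows.

- *Normal trace theorem on Lipschitz domains.* The normal derivative maps $W^{2,p}\cap W^{1,p}_0$ into $W^{1-1/p,p}$ of the boundary, $1<p<\infty$, on every bounded Lipschitz domain (Theorem 2). In [19] this is deduced for convex polyhedra from [15], and it is not expected there to extend to Lipschitz domains.

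- *Only vertices matter for $H^2$ regularity.* A symmetric elliptic system is $H^2$ regular on $\Omega$ if and only if no tangent cone at a vertex carries a nonzero homogeneous solution with zero boundary values whose degree has real part in $(-\frac12,\frac12]$ (Theorem 6). The rest of the boundary is only assumed to be convex.

- *Geometric characterization.* The domain $\Omega$ is $H^2$ regular for all symmetric elliptic systems if and only if the tangent cone at each vertex is elliptic (Theorem 8). The systems constructed for non-elliptic cones have strictly convex energies. The construction gives no bound on their size $N$.

- *Consequences for Dirichlet control.* The estimate $\|\bar q\|_{H^{1/2}(\partial\Omega)}\le c\|u_d\|_{L^2(\Omega)}$ for the optimal control is equivalent to the vertex condition (Theorem 9). On a convex polyhedron, this condition gives order $\frac12$ for the variational discretization on quasi-uniform meshes. On every convex polyhedron this order fails for some system (Theorem 10).

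Section 2 contains the trace theorem and the reduction to vertices. The vertex cones are analyzed in Section 3. Sections 4 and 5 treat the control problem and its discretization.

## 2 Trace estimates and regularity results for the state equation

Symmetrizing the coefficients, we assume $A_{jk}=A_{kj}=A_{jk}^T$. We set
$$a(u,v)=\int\sum_{j,k} A_{jk}\partial_ku\cdot\partial_jv.$$
By the Fourier transform, $a(u,u)\ge c\|\nabla u\|_{L^2}^2$ if $u$ has zero boundary values. The conormal derivative of the solution of (2) is defined by $\langle\partial_Az,\psi\rangle=a(z,\psi)-(f,\psi)$ for $\psi\in H^1(\Omega)$. If $z\in H^2(\Omega)$, then $\partial_Az=A(n)\partial_nz$.

A *normal* of a convex set is the outer unit normal of a supporting plane. The tangent cone at $x\in\partial\Omega$ is $K_x=\bigcup_{t>0}(\Omega-x)/t$. Thus $x$ is a vertex exactly when its normals do not lie in a plane through the origin.

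Let $\mathcal G_M$ be the class of sets $G=\{x_3>\phi(x')\}$, $x'=(x_1,x_2)$, with $\phi$ convex and $|\nabla\phi|\le M$. Near each boundary point, $\Omega$ agrees after a rotation with such a set.

A *local solution* for $G$ in a ball $B$ is a function $u\in H^1_{\rm loc}(B)\cap L^2(B)$ which vanishes outside $G$ and satisfies $Lu=f\in L^2(G\cap B)$ in $G\cap B$. We extend $f$ by zero and write

$$[u]_{x,r}=\Big(\frac1{|B_r|}\int_{B_r(x)}|u|^2\Big)^{1/2},\qquad F(x,r)=\Big(\frac1{|B_r|}\int_{B_r(x)}|f|^{6/5}\Big)^{5/6},\qquad f^*(x)=\sup_{r>0}F(x,r).$$

The Hardy–Littlewood theorem gives $\|f^*\|_{L^2}\le c\|f\|_{L^2}$. For a cut-off function $\chi$, testing with $\chi^2u$ gives the Caccioppoli inequality
$$\|\nabla(\chi u)\|_{L^2}\le c\|u\nabla\chi\|_{L^2}+c\|\chi f\|_{L^{6/5}}.$$
With the theorems of Arzelà–Ascoli and Rellich, this yields the following compactness property.

**(C)** Let $G_m\in\mathcal G_M$ with $0\in\partial G_m$. Let $u_m$ be local solutions for $G_m$ in $B_1(0)$ with $[u_m]_{0,1}=1$ and $F_m(0,1)\to0$. Along a subsequence, $\phi_m\to\phi$ locally uniformly, and $u_m$ converges in $L^2_{\rm loc}(B_1(0))$ to a local solution for $\{x_3>\phi\}$ with $f=0$.

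Let $K\ne\mathbb R^3$ be an open convex cone. A number $\Lambda\in\mathbb C$ with $\operatorname{Re}\Lambda>-\frac12$ is an *exponent* of $L$ in $K$ if there is a nonzero $v\in H^1_{\rm loc}(\mathbb R^3;\mathbb C^N)$ which is homogeneous of degree $\Lambda$, vanishes outside $K$, and solves $Lv=0$ in $K$. The infimum of the real parts of the exponents is denoted by $\lambda(K,L)$. Note that $\partial_Av\ne0$. Otherwise $v$ would solve $Lv=0$ in $\mathbb R^3\setminus\{0\}$ and vanish by analyticity.

**Proposition 1.** *Every vertical strip of finite width contains finitely many exponents. Let $u$ be a local solution for $K$ in $B_1(0)$ with $f=0$. Then, as $r\to0$:*

1. *$[u]_{0,r}=O(r^\sigma)$ for every $\sigma<\lambda(K,L)$.*
2. *$[u]_{0,r}=o(r)$ if $K$ is a wedge of opening less than $\pi$.*

*Proof.* The finiteness and assertion 1 come from the Mellin transform argument of Kondratiev [11], see also [13]. In the $H^1$ setting it needs no smoothness of $K\cap S^2$. The pencil from $H^1_0(K\cap S^2)$ to its dual is holomorphic and Fredholm. By Gårding's inequality it is coercive, with parameter, for large $|\operatorname{Im}\Lambda|$ in any vertical strip. Since $L(\chi u)$ vanishes near the apex, the line of integration can be moved from $\operatorname{Re}\Lambda=-\frac12$ to $\operatorname{Re}\Lambda=\sigma$.

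In a plane angle of opening less than $\pi$, the Dirichlet pencil of a symmetric elliptic system has no eigenvalues with real part in $[-1,1]$, see [13, Section 8.6] and also [21]. The edge estimates of [16, Chapter 2] then bound $|u|$ near $0$ by a power greater than one of the distance to the edge. This gives assertion 2. ∎

We begin with the normal trace. The Slobodeckij seminorm of order $s\in(0,1)$ is denoted by $|\cdot|_{s,p}$, and by $|\cdot|_s$ if $p=2$.

**Lemma 1.** *Let $b$ be measurable with $|b|\le\beta$. Let $\Phi$ be bounded by $\Phi_0$ and Lipschitz continuous with constant $\Phi_1$ on the closed ball of radius $\beta$. Then*
$$|\Phi(b)g|_{s,p}\le(\Phi_0+\beta\Phi_1)|g|_{s,p}+\Phi_1|b\otimes g|_{s,p}.$$

*Proof.* Write $\delta g=g(x)-g(y)$. From $\delta b\otimes g(x)=\delta(b\otimes g)-b(y)\otimes\delta g$ we get
$$|\delta b|\,|g(x)|\le|\delta(b\otimes g)|+\beta|\delta g|. \tag{3}$$
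It remains to insert this into $|\delta(\Phi(b)g)|\le\Phi_1|\delta b||g(x)|+\Phi_0|\delta g|$. ∎

**Theorem 2.** *Let $\mathcal O\subset\mathbb R^3$ be a bounded Lipschitz domain and $1<p<\infty$. The maps $v\mapsto\partial_nv$ and $v\mapsto A(n)\partial_nv$ are bounded from $W^{2,p}(\mathcal O)\cap W^{1,p}_0(\mathcal O)$ to $W^{1-1/p,p}(\partial\mathcal O)$.*

*Proof.* In a chart $\{x_3>\phi(x')\}$, let $b=\nabla\phi$ and let $g$ be the trace of $-\partial_3v$. The tangential derivatives of $v$ vanish, so the trace of $(\partial_1v,\partial_2v)$ is $b\otimes g$. Hence both $g$ and $b\otimes g$ are in $W^{1-1/p,p}$. Now
$$\partial_nv=(1+|b|^2)^{1/2}g,\qquad A(n)\partial_nv=(1+|b|^2)^{-1/2}A(b,-1)g,$$
and Lemma 1 applies. ∎

### 2.1 Nearly flat boundaries

The form $a$ need not be coercive on functions with nonzero trace. Inequality (3) shows that it is almost coercive on the traces we need.

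**Lemma 2.** *Let $w\in C_c^\infty(\overline{\mathbb R^3_+})$ have the trace $bg$, where $g\in C_c^\infty(\mathbb R^2;\mathbb R^N)$ and $b$ is a smooth scalar function with $|b|\le\varepsilon\le1$. Then*
$$a(w,w)\ge c_0\|\nabla w\|_{L^2}^2-c\varepsilon\big(|g|_{1/2}^2+|bg|_{1/2}^2\big)$$
*with constants $c_0,c>0$ depending only on $L$.*

*Proof.* The Fourier transform in $x'$ turns $a$ into Hermitian forms $a_\xi$ on $H^1(0,\infty)$, $\xi\in\mathbb R^2\setminus\{0\}$. On the whole line, the same expression is equivalent to $\|y\|_\xi^2=\int|y'|^2+|\xi|^2|y|^2$. Thus $a_\xi$ has a unique minimizer $y_p$ subject to $y(0)=p$, and $\|y_p\|_\xi^2\le c|\xi||p|^2$. Write the minimum as $\mathcal M(\xi)p\cdot\bar p$. The matrix $\mathcal M(\xi)$ is Hermitian, smooth, and homogeneous of degree one.

Complex conjugation shows $\mathcal M(-\xi)=\overline{\mathcal M(\xi)}$. Reflection shows that the minimum on the negative half line is $\mathcal M(-\xi)p\cdot\bar p$. Coercivity on the whole line therefore gives $\operatorname{Re}\mathcal M(\xi)\ge c|\xi|$, where real and imaginary parts are taken entrywise. For $y(0)=p$ we obtain
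$$a_\xi(y,y)=a_\xi(y-y_p,y-y_p)+\mathcal Mp\cdot\bar p\ \ge\ c_0\|y\|_\xi^2+i(\operatorname{Im}\mathcal M)p\cdot\bar p.$$

It remains to estimate $(\mathcal K(bg),bg)$, where $\mathcal K$ is the self-adjoint Fourier multiplier with symbol $i\operatorname{Im}\mathcal M$. Its kernel $k$ is a homogeneous distribution of degree $-3$, smooth away from $0$, with values in the *antisymmetric* matrices. The distributions $x_ix_jk$ have degree $-1$ and are therefore locally integrable functions. From $2b(x)b(y)=b(x)^2+b(y)^2-(\delta b)^2$ we get
$$(\mathcal K(bg),bg)=(\mathcal Kg,b^2g)-\frac12\iint(\delta b)^2\,g(x)\cdot k(x-y)g(y)\,dx\,dy.$$

The first term is at most $c|g|_{1/2}|b^2g|_{1/2}$ in modulus, and Lemma 1 gives $|b^2g|_{1/2}\le3\varepsilon(|g|_{1/2}+|bg|_{1/2})$. In the second term, antisymmetry allows us to replace $g(y)$ by $-\delta g$. By (3) and $|\delta b|\le2\varepsilon$, the integrand is then bounded by
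$$c\varepsilon\,(|\delta(bg)|+|\delta g|)\,|\delta g|\,|x-y|^{-3}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 3.** *There are $\varepsilon\in(0,1)$ and $c>0$, depending only on $L$, with the following property. If $G\in\mathcal G_\varepsilon$, $u\in H^1_0(G)$ and $Lu\in L^2(G)$, then*
$$\|\nabla^2u\|_{L^2(G)}\le c\|Lu\|_{L^2(G)}.$$

*Proof.* First let $\phi$ be smooth and $u\in C_c^\infty(\bar G)$. Put $\nu=(\nabla\phi,-1)$, so that $\partial_ku=\nu_kg$ on $\partial G$ with $g=-\partial_3u$. The operators $D_j=\partial_j+\nu_j\partial_3$ are tangential. For $j=1,2$ they differentiate the trace with respect to $x_j$, and $D_3=0$.

We sum over $j,k\in\{1,2,3\}$ and $l\in\{1,2\}$, and set $P_j=A_{jk}\nu_k$. The divergence theorem gives
$$
\begin{aligned}
-(Lu,\partial_l^2u)-a(\partial_lu,\partial_lu)&=\int_{\mathbb R^2}P_jg\cdot(\nu_jD_l-\nu_lD_j)(\nu_lg)\,dx'\\
&=\frac12\int_{\mathbb R^2}\Big(\Delta\phi\,A(\nu)-\nu_lD_l\big(A(\nu)\big)+|\nabla\phi|^2D_jP_j\Big)g\cdot g\,dx'.
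\end{aligned}
$$
In the second step we integrated by parts, using the symmetry of $P_j$ and $A(\nu)$. The last two matrices in the bracket are bounded by $c\varepsilon|\nabla^2\phi|$, and $|\nabla^2\phi|\le\Delta\phi$ by convexity. Hence the integral is nonnegative for small $\varepsilon$.

The map $x\mapsto(x',x_3-\phi(x'))$ flattens $G$ and changes $a(\partial_lu,\partial_lu)$ by at most $c\varepsilon\|\nabla^2u\|^2$. We apply Lemma 2 with $b=\partial_l\phi$. Both $g$ and $bg$ are, up to sign, traces of first derivatives of $u$. Therefore
$$\sum_{l=1}^2\|\nabla\partial_lu\|^2\le c\|Lu\|\,\|\nabla^2u\|+c\varepsilon\|\nabla^2u\|^2.$$
Since $A_{33}$ is invertible, the equation controls $\partial_3^2u$. The estimate follows for small $\varepsilon$.

In the general case, let $\phi_m\ge\phi$ be mollifications of $\phi$, with epigraphs $G_m\subset G$. Let $u_m\in H^1_0(G_m)$ solve $(L+1)u_m=Lu+u$. These functions are Galerkin approximations of $u$ and converge to $u$ in $H^1$. They lie in $H^2(G_m)$, and the estimate applies to them by density. We conclude by weak lower semicontinuity. ∎

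The constants above are locally uniform in the coefficients, so we can fix $\varepsilon$ for all rotations of $L$ at once. We call a ball *flat* for a convex set $G$ if any two normals at boundary points in this ball differ by at most $\varepsilon/2$.

**Corollary 4.** *If $u$ is a local solution for $G$ in a flat ball $B_r(x)$, then*
$$\|\nabla^2u\|_{L^2(G\cap B_{r/2}(x))}\le c\|f\|_{L^2(B_r(x))}+cr^{-2}\|u\|_{L^2(B_r(x))}.$$

*Proof.* If the ball does not meet $\partial G$, this is the interior estimate. Otherwise, intersect the supporting half spaces at all points of $\partial G\cap B_r(x)$. The interior of this intersection agrees with $G$ in the ball and belongs to $\mathcal G_\varepsilon$ after a rotation. Apply Theorem 3 to $\chi u$ and use the Caccioppoli inequality. ∎

### 2.2 Edges

We next allow the normals to vary, as long as they stay close to a plane.

**Theorem 5.** *For every $M$ there are $\eta,c>0$, depending on $M$ and $L$, with the following property. Let $u$ be a local solution for $G\in\mathcal G_M$ in $B_{4R}(x_0)$. Suppose there is a unit vector $e$ with $|n\cdot e|\le\eta$ for all normals $n$ at boundary points in this ball. Then*
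$$\|\nabla^2u\|_{L^2(G\cap B_R(x_0))}\le c\|f\|_{L^2(B_{4R}(x_0))}+cR^{-2}\|u\|_{L^2(B_{4R}(x_0))}.$$

The proof requires a decay estimate on balls which are not flat. We count non-conical scales by means of a monotone quantity, an idea from the quantitative stratification of Cheeger and Naber [4]. In sums, $t$ runs over the numbers $2^{-j}$, $j\ge0$.

**Lemma 3.** *There are $\eta,\gamma\in(0,1)$ and $c>0$, depending on $M$ and $L$, with the following property. Let $G\in\mathcal G_M$, $y\in\partial G$, and let $u$ be a local solution in $B_1(y)$. Suppose that $|n\cdot e|\le\eta$ for a unit vector $e$ and all normals in $B_1(y)$. If $r\le1$ and $B_r(y)$ is not flat, then*
$$r^{-1}[u]_{y,r}\le cr^\gamma[u]_{y,1}+c\sum_{t\ge r}(r/t)^\gamma\,t\,F(y,t).$$

*Proof.* Put $\Psi(t)=t^{-1}[u]_{y,t}$ and $\vartheta(t)=|G\cap B_t(y)|/|B_t|$. By convexity, $\vartheta$ is nonincreasing. We claim that there is an integer $m\ge2$ such that the following holds with $\eta=1/m$. If $B_{t/2}(y)$ is not flat and $\vartheta(t/2)-\vartheta(t)\le1/m$, then
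$$\Psi(2^{-k}t)\le\tfrac12\Psi(t)+m\,tF(y,t)\qquad\text{for some }k\in\{1,\dots,m\}. \tag{4}$$

Otherwise there is a counterexample for every $m$. We rescale to $y=0$, $t=1$ and $\Psi_m(1)=1$. Failure of (4) for $k=1$ gives $F_m(0,1)\le c/m$. By (C) we obtain a limit set $G$, a limit vector $e$, and a local solution with $f=0$ and $\Psi(2^{-k})\ge\frac12$ for all $k\ge1$.

In the limit $\vartheta(1/2)=\vartheta(1)$, so $2G\cap B_1=G\cap B_1$. Hence $G$ agrees in $B_1$ with a cone. Subgradients of $\phi_m$ converge to $\nabla\phi$ wherever $\phi$ is differentiable, so this cone is invariant under translations along $e$. Limits of normals are normals, so the cone has two different normals. It is therefore a wedge of opening less than $\pi$. This contradicts Proposition 1 and proves the claim.

Start with $t_0=1$ and proceed as long as $t_i\ge2r$. If $\vartheta(t_i/2)-\vartheta(t_i)\le1/m$, let $t_{i+1}=2^{-k}t_i$ with $k$ from (4). Otherwise let $t_{i+1}=t_i/2$ and use $\Psi(t_{i+1})\le2^{5/2}\Psi(t_i)$. The second case occurs at most $m$ times. With $\gamma=1/m$ we have $\frac12\le(t_{i+1}/t_i)^\gamma$. The last $t_i\ge r$ is at most $2^mr$, so $\Psi(r)\le c\Psi(t_i)$. Iteration gives the assertion. ∎

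*Proof of Theorem 5.* We scale to $R=1$ and $x_0=0$. Let $\rho(x)$ be the supremum of all $r\in[0,\frac1{10}]$ for which $B_r(x)$ is flat. This function is $1$-Lipschitz and positive off $\partial G$. There are three steps.

1\. We show that for every cube $W$ of side length $t\le1$,
$$|W\cap\{\rho<r\}|\le c\,r^2t\qquad\text{for }0<r\le t. \tag{5}$$
We may assume $r\le\frac1{10}$. For every affine function $\ell$, the subgradients of the convex function $\phi-\ell$ on a disc $B'_r$ are bounded by $cr^{-3}\|\phi-\ell\|_{L^1(B'_{2r})}$, see [6, Section 6.3]. By Poincaré's inequality, the subgradients of $\phi$ on $B'_r$ thus differ by at most $cr^{-1}\Delta\phi(B'_{2r})$. Consequently $\rho(x)<r$ implies $\Delta\phi(B'_{2r}(x'))\ge cr$.

The nonnegative measure $\Delta\phi$ has mass at most $8\pi Mt$ on a disc of radius $4t$. Hence the projection of $W\cap\{\rho<r\}$ is covered by at most $ct/r$ discs of radius $4r$. The set itself lies within distance $r$ of the graph of $\phi$. This proves (5).

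2\. We apply Corollary 4 on $B_{\rho(x)/2}(x)$, square, divide by $\rho(x)^3$ and integrate over $x\in B_2$. The values of $\rho$ on each of these balls are comparable. Fubini's theorem therefore gives
$$\|\nabla^2u\|_{L^2(G\cap B_1)}^2\le c\|f\|_{L^2}^2+c\int_{B_2}\rho(x)^{-4}[u]_{x,\rho(x)}^2\,dx.$$

Where $\rho(x)=\frac1{10}$, the integrand is at most $c\|u\|_{L^2(B_4)}^2$. Where $0<\rho(x)<\frac1{10}$, the ball $B_{2\rho(x)}(x)$ is not flat and contains some $y\in\partial G$. Lemma 3 with $r=4\rho(x)$ and the Cauchy–Schwarz inequality yield
$$\rho^{-4}[u]_{x,\rho}^2\le c\rho^{\gamma-2}\|u\|_{L^2(B_4)}^2+c\sum_{t\ge\rho}(t/\rho)^{2-\gamma}F(x,2t)^2. \tag{6}$$

3\. By (5), $\int_{B_2}\rho^{\gamma-2}\le c$. To integrate the sum in (6), let $W$ be a dyadic cube of side length $t$ which meets $\{\rho\le t\}$. Then $\rho\le3t$ on $W$. By (5), there is $c_1>0$ with $\rho\ge c_1t$ on at least half of $W$. Moreover, $F(x,2t)\le c\inf_Wf^*$ for $x\in W$. Using (5) once more, we find
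$$\int_{W\cap\{\rho\le t\}}(t/\rho)^{2-\gamma}F(x,2t)^2\,dx\le ct^3\inf_W(f^*)^2\le c\int_{W\cap\{c_1t\le\rho\le3t\}}(f^*)^2.$$
The sets on the right have bounded overlap as $W$ and $t$ vary. Their total contribution is at most $c\|f\|_{L^2}^2$. ∎

### 2.3 Reduction to the vertices

**Theorem 6.** *Let $\Omega\subset\mathbb R^3$ be a bounded convex domain and $L$ a symmetric elliptic system. The following statements are equivalent.*

1. *$\lambda(K_x,L)>\frac12$ for every vertex $x$ of $\Omega$.*
2. *The solution of (2) satisfies $\|z\|_{H^2(\Omega)}\le c\|f\|_{L^2(\Omega)}$ for all $f\in L^2(\Omega)$.*
3. *The solution of (2) satisfies $\|\partial_Az\|_{H^{1/2}(\partial\Omega)}\le c\|f\|_{L^2(\Omega)}$ for all $f\in L^2(\Omega)$.*

*Proof.* $1\Rightarrow2$. By the closed graph theorem, it suffices to prove $z\in H^2$ near each boundary point, which we place at $0$. If $0$ is not a vertex, its normals are orthogonal to some $e$. Nearby normals then satisfy $|n\cdot e|\le\eta$, and Theorem 5 applies.

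Let $0$ be a vertex, and put $\Theta(t)=t^{-1/2}[z]_{0,t}=ct^{-2}\|z\|_{L^2(B_t)}$. There is $m$ such that for every $t\le1/m$,
$$\Theta(2^{-k}t)\le\tfrac12\Theta(t)+m\,t^{3/2}F(0,t)\qquad\text{for some }k\in\{1,\dots,m\}.$$
Otherwise, as in the proof of (4), rescaling and (C) give a local solution $u$ for $K_0$ with $f=0$ and $[u]_{0,2^{-k}}\ge\frac12 2^{-k/2}$ for all $k\ge1$. This contradicts Proposition 1.

The numbers $t^{3/2}F(0,t)\le c\|f^*\|_{L^2(B_t\setminus B_{t/2})}$ are square summable over dyadic $t$. Iteration therefore gives $\sum_t\Theta(t)^2<\infty$.

If $n$ is a normal at $y\in\partial\Omega\setminus\{0\}$, then $n\cdot y/|y|\to0$ as $y\to0$. Indeed, every limit of $(y/|y|,n)$ consists of a point of $\partial K_0$ and a normal at that point, and these are orthogonal. For small $t$, Theorem 5 thus applies with $t/2\le|x_0|\le t$, $R=\eta t/100$ and $e=x_0/|x_0|$. Covering the annulus by a bounded number of such balls, we obtain
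$$\|\nabla^2z\|_{L^2(\Omega\cap B_t\setminus B_{t/2})}\le c\|f\|_{L^2(B_{2t}\setminus B_{t/4})}+c\,\Theta(2t).$$
We square and sum over $t$.

$2\Rightarrow3$ follows from Theorem 2.

$3\Rightarrow1$. By the Sobolev embedding, $\|\partial_Az\|_{L^4(\partial\Omega)}\le c\|f\|_{L^2(\Omega)}$. This estimate is invariant under dilations of $\Omega$. Let $0$ be a vertex, and let $v$ be a homogeneous solution in $K_0$ with exponent $\Lambda$. With a cut-off function $\chi$ equal to one near $0$, put $z=\chi v$ and $f=Lz\in L^2(K_0)$.

Let $z_t\in H^1_0(\Omega/t)$ solve $Lz_t=f$. The sets $\Omega/t$ increase to $K_0$ as $t\to0$, so $\nabla z_t\to\nabla z$ in $L^2$. For $\psi\in C_c^\infty(\mathbb R^3)$ we have
$$|a(z_t,\psi)-(f,\psi)_{\Omega/t}|\le c\|\psi\|_{L^{4/3}(\partial(\Omega/t))}.$$
On the support of $\psi$, the boundaries are uniformly Lipschitz graphs which converge uniformly to $\partial K_0$. In the limit we obtain $\partial_Az\in L^4(\partial K_0)$. Near $0$ this function equals $\partial_Av$, which is nonzero and homogeneous of degree $\Lambda-1$. Hence $4(\operatorname{Re}\Lambda-1)>-2$, that is, $\operatorname{Re}\Lambda>\frac12$. The finiteness statement in Proposition 1 now gives $\lambda(K_0,L)>\frac12$. ∎

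*Remark 1.* Theorem 5 applies in a punctured neighborhood of every boundary point. So even without condition 1, the solution $z$ is in $H^2$ up to the boundary away from finitely many vertices. Applied to cylinders, Theorem 5 also gives $H^2$ regularity for all symmetric elliptic systems on all bounded convex plane domains.

## 3 Vertex exponents

Let $K\subset\mathbb R^3$ be an open convex cone whose closure contains no line.

**Theorem 7.** *If $K$ is elliptic, then $\lambda(K,L)>\frac12$ for every symmetric elliptic system $L$. If $K$ is not elliptic, then $\lambda(K,L)<\frac12$ for some symmetric elliptic system $L$.*

Together with Theorem 6, this gives our main result.

**Theorem 8.** *A bounded convex domain in $\mathbb R^3$ is $H^2$ regular for all symmetric elliptic systems, of all sizes $N$, if and only if the tangent cone at each of its vertices is elliptic.*

For the proof of Theorem 7, we choose coordinates such that $D=K\cap\{x_3=1\}$ is bounded and generates $K$. We set
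$$C=\{\xi\in\mathbb R^3:\ \xi\cdot y>0\text{ for all }y\in\bar D\},\qquad T=C+i\mathbb R^3.$$
The dot denotes the bilinear product. We write $\Lambda=\sigma+i\tau$ and $s=2\sigma+1$. The critical range $-\frac12<\sigma\le\frac12$ then becomes $0<s\le2$.

### 3.1 Elliptic cones

Linear changes of variables preserve our class of systems. We may therefore assume $K=C=\{x_3>|x'|\}$. We will test the equation with a fractional power of the wave operator in the sense of M. Riesz [20].

Put $Q(\zeta)=\zeta_3^2-\zeta_1^2-\zeta_2^2$ and $y_\omega=(\cos\omega,\sin\omega,1)$. On $T$, the function $Q$ omits $(-\infty,0]$. Hence $\sqrt Q$ and $\ell=\zeta_3+\sqrt Q$ are holomorphic with positive real part. Values on $\partial T$, including branches of powers, are limits from $T$.

**Lemma 4.** *We have $c|\zeta|\le|\ell(\zeta)|\le2|\zeta|$ on $\bar T$. For smooth periodic $g_0$ and $\operatorname{Re}\mu>-\frac12$,*
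$$I_\mu(\zeta):=\int_0^{2\pi}g_0(\omega)(\zeta\cdot y_\omega)^{-\mu-1}\,d\omega=\ell^\mu Q^{-\mu-1/2}\,Y_\mu(\zeta),\qquad\zeta\in T.$$
*Here $Y_\mu$ is continuous on $\bar T\setminus\{0\}$, holomorphic in $\mu$, and bounded in $\zeta$ locally uniformly in $\mu$.*

*Proof.* With $\kappa_\pm=-(\zeta_1\pm i\zeta_2)/\ell$ we have
$$\zeta\cdot y_\omega=\tfrac\ell2(1-\kappa_+e^{-i\omega})(1-\kappa_-e^{i\omega}),\qquad 1-\kappa_+\kappa_-=2\sqrt Q/\ell,\qquad 1+\kappa_+\kappa_-=2\zeta_3/\ell.$$
The first expression has no zeros on $T$, and $\kappa_\pm=0$ at $(0,0,1)$. Hence $|\kappa_\pm|<1$ on $T$. This gives the lower bound for $\ell$. The upper bound is clear.

For $g_0=e^{\pm ik\omega}$, $k\ge0$, the binomial series and Euler's transformation of ${}_2F_1$ give
$$I_\mu=2\pi\Big(\frac\ell2\Big)^{-\mu-1}\frac{(\mu+1)_k}{k!}\,\kappa_\pm^k\,(1-\kappa_+\kappa_-)^{-2\mu-1}\sum_{j\ge0}\frac{(k-\mu)_j(-\mu)_j}{(k+1)_j\,j!}(\kappa_+\kappa_-)^j.$$
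The $j$th coefficient is bounded by $c(k+1)^{1+\operatorname{Re}\mu}(j+1)^{-2-2\operatorname{Re}\mu}$. So the series converges absolutely for $|\kappa_\pm|\le1$, with polynomial growth in $k$. We sum over the rapidly decaying Fourier coefficients of $g_0$. ∎

*Proof of Theorem 7 for elliptic cones.* Suppose that $v$ is a nonzero homogeneous solution with $0<s\le2$. It is smooth on $\bar K\setminus\{0\}$. We derive a contradiction in five steps.

1\. *If $s=2$, then $\tau=0$.* In $K$, write $v=Q(x)g$ and put $w=(\partial_3^2-\partial_1^2-\partial_2^2)v$. Then $Lw=0$. On $\partial K$ we have $w=6g+4x\cdot\nabla g=4i\tau g$. The vector field with components
$$\sum_k\big(A_{jk}\partial_kv\cdot\bar w-A_{jk}v\cdot\partial_k\bar w\big)$$
is divergence free and homogeneous of degree $-2$. Its fluxes through the two flat ends of $K\cap\{1<x_3<2\}$ cancel. The lateral flux therefore vanishes, which means $\tau\int|\nabla Q|\,A(n)g\cdot\bar g=0$. Since $\partial_Av\ne0$, we get $\tau=0$.

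2\. *The Laplace transform.* The function $U(\zeta)=\int e^{-\zeta\cdot x}v\,dx$ is holomorphic on $T$, not identically zero, and homogeneous of degree $-3-\Lambda$. On $\mathbb R^3$, the distribution $Lv$ is the surface measure on $\partial K$ with density $\partial_Av$. Integrating along the generators of $K$ gives
$$A(\zeta)U(\zeta)=I_\Lambda(\zeta)$$
for some smooth $g_0$. By Lemma 4, $U(i\xi)$ is continuous for $\xi\in S^2$ with $Q(\xi)\ne0$, and $|U(i\xi)|\le c|Q(\xi)|^{-s/2}$.

Let $\delta=0$ if $s<2$, and let $0<\delta<\frac12$ if $s=2$. Define
$$m=Q^{s/2+\delta}\ell^{-2\delta},\qquad E(\xi)=A(\xi)U(i\xi)\cdot\overline{U(i\xi)}\ge0,\qquad\Sigma=\{\xi\in S^2:Q(\xi)<0\},$$
$$E_\Sigma=\int_\Sigma|m(i\xi)|E(\xi)\,d\xi,\qquad E_C=\int_{C\cap S^2}m(\xi)A(\xi)U(\xi)\cdot\overline{U(\xi)}\,d\xi>0.$$
Both integrands are $O(|Q|^{\delta-s/2})$, so the integrals are finite. On $\Sigma$ we have $|\arg m(i\xi)|\le\pi\delta$. For $\xi\in C$, homogeneity gives
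$$m(\pm i\xi)=e^{\pm i\pi s/2}m(\xi),\qquad E(\pm\xi)=e^{\pm\pi\tau}A(\xi)U(\xi)\cdot\overline{U(\xi)}. \tag{7}$$

3\. *Integration along null lines.* For $-\frac12<\operatorname{Re}\mu<0$, consider
$$Z_1=mU\ell^{\mu-\bar\Lambda},\qquad Z_2(\zeta)=m(\zeta)A(\zeta)U(\zeta)\cdot\overline{U(\bar\zeta)}.$$
Fix $\omega$ and let $n_\omega=(-\cos\omega,-\sin\omega,1)$. For $\xi\cdot y_\omega\ne0$, we restrict these functions to the half plane $\zeta=i\xi+tn_\omega$, $\operatorname{Re}t\ge0$, which lies in $\bar T$. There $Q(\zeta)=-Q(\xi)+2it\,\xi\cdot y_\omega$ has a single zero $t_0$, which is imaginary.

The polynomial $\det A(\zeta)$ has no imaginary zeros in $t$, and $A(\zeta)^{-1}=O(|t|^{-2})$ at infinity. The poles of $A^{-1}I_\Lambda$ in $\operatorname{Re}t>0$ are removable by the maximum principle. Indeed, away from them this function is the locally uniform limit of the holomorphic functions $U(\zeta+(0,0,r))$ as $r\downarrow0$.

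By Lemma 4, $U=O(|t|^{-5/2})$ at infinity. Thus $Z_1$ and $Z_2$ are holomorphic in $\operatorname{Re}t>0$, are $O(|t|^{-2})$ at infinity, and are $O(|t-t_0|^{\delta-s/2})$ near $t_0$. By Cauchy's theorem, $Z_1(i\xi)$ and $Z_2(i\xi)$ have integral zero along every line parallel to $n_\omega$ in the planes $\xi\cdot y_\omega=\pm1$.

These lines fill the two planes. For a function homogeneous of degree $-3$, the integral over such a plane is a constant multiple of the integral over the corresponding hemisphere.

4\. *Two identities.* By Lemma 4, the function
$$X(\mu)=\int_{S^2}\overline{I_{\bar\mu}(i\xi)}\cdot\big(mU\ell^{\mu-\bar\Lambda}\big)(i\xi)\,d\xi$$
is holomorphic for $-\frac12<\operatorname{Re}\mu<\frac12+\delta$. Its integrand is homogeneous of degree $-3$. For $\operatorname{Re}\mu<0$, the integral defining $I_{\bar\mu}(i\xi)$ can be inserted and Fubini's theorem applies. The factor $(-i\xi\cdot y_\omega)^{-\mu-1}$ is constant on the planes of Step 3, so $X(\mu)=0$.

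By analytic continuation, $X(\bar\Lambda)=0$. This means $\int_{S^2}m(i\xi)E(\xi)\,d\xi=0$. In view of (7),
$$\int_\Sigma m(i\xi)E(\xi)\,d\xi+\big(e^{i\pi s/2+\pi\tau}+e^{-i\pi s/2-\pi\tau}\big)E_C=0. \tag{8}$$

The function $Z_2$ has degree $-3$. Hence $Z_2(i\xi)=iZ_2(\xi)$ on $C$, and the integral of $Z_2(i\xi)$ over the hemisphere $\xi\cdot y_\omega>0$ vanishes. With $\Sigma_\omega=\Sigma\cap\{\xi\cdot y_\omega>0\}$, this reads
$$iE_C=\int_{\Sigma_\omega}m(i\xi)A(\xi)U(i\xi)\cdot\overline{U(-i\xi)}\,d\xi.$$
The function $|m(i\xi)|$ is even. Expanding the square, we therefore obtain
$$E_\Sigma-2E_C=\int_{\Sigma_\omega}|m(i\xi)|\,\Big|A(\xi)^{1/2}\Big(\frac{m(i\xi)}{|m(i\xi)|}U(i\xi)-iU(-i\xi)\Big)\Big|^2d\xi\ \ge0. \tag{9}$$

5\. *Conclusion.* Let $s<2$. Then $m(i\xi)>0$ on $\Sigma$. The imaginary part of (8) gives $\tau=0$. Its real part gives $E_\Sigma=-2\cos(\pi s/2)E_C<2E_C$, which contradicts (9).

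Let $s=2$, so that $\tau=0$. Then (8) gives $2E_C\ge\cos(\pi\delta)E_\Sigma$. Since $E_\Sigma\le c/\delta$, we get $E_\Sigma-2E_C\le c\delta$. We let $\delta\to0$ in (9) and use Fatou's lemma. It follows that $U(i\xi)=iU(-i\xi)$ on every $\Sigma_\omega$, and hence on all of $\Sigma$. Applying this to $\xi$ and $-\xi$ yields $U(i\xi)=0$ on $\Sigma$. Then $E_\Sigma=0$, which again contradicts (9). ∎

### 3.2 Non-elliptic cones

We construct singular solutions from complex plane waves. For $\zeta\in T$ and $y\in D$, put
$$P_\zeta(y)=(\zeta\cdot y)^{\Lambda-1},\qquad R_\zeta(y)=(\zeta\cdot y)^{-2-\bar\Lambda},\qquad\Gamma_\Lambda(\zeta,\zeta')=\int_DP_{\zeta'}\overline{R_\zeta}\,dy.$$
We call $\Lambda$ *resonant* if there are $\zeta_1,\dots,\zeta_n\in T$ and a Hermitian positive definite $n\times n$ matrix $H$ such that the matrix with entries $H_{jk}\Gamma_\Lambda(\zeta_j,\zeta_k)$ is singular.

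**Lemma 5.** *Every nonreal resonant $\Lambda_0$ with $\operatorname{Re}\Lambda_0>-\frac12$ is a limit of exponents of symmetric elliptic systems in $K$.*

*Proof.* For $u=(u_1,\dots,u_n)$ with $\mathbb C^3$-valued components, let $(Bu)_j=\bar\zeta_j\cdot\operatorname{curl}u_j$. The formal adjoint is $(B^*w)_j=\nabla w_j\times\zeta_j$. For $r>0$, consider
$$L_r=-\Delta+r^{-1}B^*H^{-1}B.$$
Its symbol is Hermitian and positive definite. Splitting into real and imaginary parts gives a symmetric elliptic system of size $6n$. A homogeneous solution $u$ of $L_r$ yields the homogeneous solution $(u,-iu)$ of this system.

We identify homogeneous functions with their restrictions to $D$. On functions of degree $\mu$, the gradient acts as $\nabla_\mu=(\partial_1,\partial_2,\mu-y_1\partial_1-y_2\partial_2)$. Its componentwise adjoint in $L^2(D)$ is $-\nabla_{-2-\bar\mu}$.

In degree $\Lambda$, the operator $\Delta\colon H^1_0(D)\to H^{-1}(D)$ is invertible unless $\Lambda(\Lambda+1)$ is a Dirichlet eigenvalue of $K\cap S^2$. This excludes a discrete set of real numbers not containing $-\frac12$. On its complement we have the holomorphic family
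$$\mathcal S(\Lambda)=B(-\Delta)^{-1}B^*\colon L^2(D)^n\to L^2(D)^n,$$
acting on functions of degree $\Lambda-1$. The parameter enters only lower order terms, so $\mathcal S(\Lambda)-\mathcal S(-\frac12)$ is compact.

Let $c_j(w)$ be the mean of $w_j/P_{\zeta_j}$ over $D$, and define a projection by $(\Pi w)_j=c_j(w)P_{\zeta_j}$. The gradient of a function of $\zeta_j\cdot x$ is parallel to $\zeta_j$. Therefore
$$\mathcal S\Pi=0,\qquad\big((\mathcal Sw)_j,R_{\zeta_j}\big)_{L^2(D)}=0. \tag{10}$$

If $w_j=P_{\zeta_j}\psi$, then $y\times(B^*w)_j=(\zeta_j\cdot y)P_{\zeta_j}\nabla_0\psi$. The Nečas inequality [18] states that $\|\psi\|_{L^2(D)}\le c\|\nabla\psi\|_{H^{-1}(D)}$ for $\psi$ with mean zero. It gives $\|w-\Pi w\|_{L^2}\le c\|B^*w\|_{H^{-1}}$. At $\Lambda=-\frac12$, the operator $\mathcal S$ is self-adjoint, and
$$(\mathcal Sw,w)\ge c\|B^*w\|_{H^{-1}}^2\ge c\|w-\Pi w\|_{L^2}^2. \tag{11}$$
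Hence every $\mathcal S(\Lambda)$ is Fredholm of index zero.

Now consider
$$\mathcal F_r(\Lambda)=(\mathcal S+rH)(r^{-1}\Pi+I-\Pi)=\mathcal S+H\Pi+rH(I-\Pi),$$
where the last expression also defines $\mathcal F_0$. By (10),
$$\big((\mathcal F_0w)_j,R_{\zeta_j}\big)=\sum_kH_{jk}\Gamma_\Lambda(\zeta_j,\zeta_k)c_k(w).$$
Thus $\mathcal F_0(\Lambda_0)$ is not surjective. At $\Lambda=-\frac12$, the matrix on the right is the entrywise product of $H$ and a Gram matrix with positive diagonal. It is positive definite by Schur's theorem. Together with (11), this shows that $\mathcal F_0(-\frac12)$ is injective, hence invertible.

By the analytic Fredholm theorem, $\mathcal F_0$ is invertible on every sufficiently small circle around $\Lambda_0$. On such a circle, $\mathcal F_r^{-1}$ is uniformly bounded for small $r$. Suppose $\mathcal F_r$ were invertible in the enclosed disc for a sequence $r\to0$. The maximum principle would then bound $\mathcal F_r(\Lambda_0)^{-1}$, and $\mathcal F_0(\Lambda_0)$ would be invertible.

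So for small $r$ there are $\Lambda$ in the disc and $w\ne0$ with $(\mathcal S(\Lambda)+rH)w=0$. The function $u=\Delta^{-1}B^*w\in H^1_0(D)$ satisfies $Bu=rHw\ne0$ and $L_ru=0$. ∎

The next lemma is the dual statement. Its separation argument resembles the scaling criteria of robust control [7].

**Lemma 6.** *If $\Lambda$ is not resonant, there is a holomorphic function $m$ on $T$, without zeros and homogeneous of degree $s$, such that*
$$\operatorname{Re}\big(\overline{m(\zeta)}\,\Gamma_\Lambda(\zeta,\zeta)\big)\ge0\qquad\text{for all }\zeta\in T.$$

*Proof.* The case $n=1$ shows $\Gamma_\Lambda(\zeta,\zeta)\ne0$. Given distinct points $\zeta_1,\dots,\zeta_n$, write $\Gamma_{jk}=\Gamma_\Lambda(\zeta_j,\zeta_k)$. As $H$ ranges over the positive definite matrices, the vectors $(\sum_kH_{jk}\Gamma_{jk})_j$ form a convex set which misses $0$. By separation, there is $(m_j)\ne0$ with $\operatorname{Re}\sum_{j,k}\bar m_jH_{jk}\Gamma_{jk}\ge0$ for all positive semidefinite $H$. The choice $H_{jk}=\bar c_jc_k$ gives
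$$\operatorname{Re}\Big(\sum_kc_kP_{\zeta_k},\ \sum_kc_km_kR_{\zeta_k}\Big)_{L^2(D)}\ge0\qquad\text{for all }c\in\mathbb C^n. \tag{12}$$

In particular,
$$|\bar m_j\Gamma_{jk}+m_k\overline{\Gamma_{kj}}|^2\le4|m_j\Gamma_{jj}|\,|m_k\Gamma_{kk}|.$$
Call two points *linked* if $\Gamma_{jk}\Gamma_{kj}\ne0$. For linked points, $|m_j|$ and $|m_k|$ are then comparable, with a constant depending only on the two points. The function $\zeta'\mapsto\Gamma_\Lambda(\zeta,\zeta')\overline{\Gamma_\Lambda(\zeta',\zeta)}$ is holomorphic and not identically zero. So any two points are linked to a common third one.

Fix a base point, and choose such a third point for each $\zeta\in T$ and the base point. Enlarge any finite set by the base point and the chosen points, and normalize $|m|=1$ at the base point. This gives a solution of (12) with $c(\zeta)^{-1}\le|m(\zeta)|\le c(\zeta)$ on the original set, where $c(\zeta)$ is independent of the set. By Tychonoff's theorem, there is $m\colon T\to\mathbb C\setminus\{0\}$ satisfying (12) on all finite sets.

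By (12), the assignment $P_\zeta+m(\zeta)R_\zeta\mapsto P_\zeta-m(\zeta)R_\zeta$ extends to a linear contraction $V$ on $L^2(D)$. Thus
$$m(\zeta)(I+V)R_\zeta=(I-V)P_\zeta. \tag{13}$$
If $(I+V)R_\zeta=0$, then $R_\zeta$ and $P_\zeta$ are eigenvectors of a contraction with eigenvalues $-1$ and $1$. They are then orthogonal, contrary to $\Gamma_\Lambda(\zeta,\zeta)\ne0$. Hence (13) expresses $m$ locally as a quotient of holomorphic functions with nonzero denominator. It also shows that $m$ has degree $(\Lambda-1)+(2+\bar\Lambda)=s$. ∎

*Proof of Theorem 7 for non-elliptic cones.* Suppose that $\lambda(K,L)\ge\frac12$ for all $L$. We show that $K$ is elliptic.

By Lemma 5, none of the numbers $\Lambda_k=\frac12-\frac1k+ik$, $k\ge2$, is resonant. Let $m_k$ be given by Lemma 6. With $\theta=\arg(\zeta\cdot y)$ we have
$$\Gamma_\Lambda(\zeta,\zeta)=\int_D|\zeta\cdot y|^{-3}e^{-2\tau\theta}e^{is\theta}\,dy.$$
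As $\tau\to\infty$, the positive weight concentrates where $\theta$ is close to
$$\theta_-(\zeta)=\min_{y\in\bar D}\arg(\zeta\cdot y).$$
Hence the phase of $\Gamma_{\Lambda_k}(\zeta,\zeta)$ tends to $e^{2i\theta_-(\zeta)}$, locally uniformly on $T$. Suitable continuous branches of the argument therefore satisfy $|\arg m_k-2\theta_-|\le\frac\pi2+o(1)$ on compact sets. A subsequence of the functions $\arg m_k+\frac\pi2$ converges to a pluriharmonic function $\psi$ with
$$0\le\psi-2\theta_-\le\pi,\qquad\psi(c\zeta)=\psi(\zeta)+2\arg c\quad\text{if }\zeta,c\zeta\in T.$$

A plane through $0$ which meets $C$ intersects it in a sector spanned by some $\xi_1,\xi_2\in\partial C$. Each of the functions $\xi_j\cdot y$ is nonnegative on $\bar D$ and has a zero there, and they have no common zero. For $\operatorname{Re}z_j>0$ we thus have $\theta_-(z_1\xi_1+z_2\xi_2)=\min_j\arg z_j$.

The difference $\psi(z_1\xi_1+z_2\xi_2)-\arg z_1-\arg z_2$ depends only on $w=\log z_1-\log z_2$. It defines a harmonic function $d$ on the strip $|\operatorname{Im}w|<\pi$ with
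$$-|\operatorname{Im}w|\le d(w)\le\pi-|\operatorname{Im}w|.$$
The maximum principle for bounded harmonic functions gives $d\le0$. Since $d\ge0$ on the real axis, $d$ vanishes identically.

As $T$ is convex, $\psi=\arg m$ for a holomorphic function $m$ without zeros. We have shown that $m(z_1\xi_1+z_2\xi_2)$ is a positive multiple of $z_1z_2$ on each such plane. Hence all third directional derivatives of $m$ vanish on $C$, and $m$ is a real quadratic form. It is positive on $C$ and zero on $\partial C$. So $C$ is a component of $\{m>0\}$. Since $C$ is convex and contains no line, the signature of $m$ is $(+,-,-)$. Thus $C$ is elliptic, and so is its dual cone $K$. ∎

## 4 Optimal control problem

We return to (1) with $u_d\in L^2(\Omega)$. The bounds are constants with $-\infty\le q_a<0<q_b\le\infty$, imposed on each component.

On any bounded Lipschitz domain, the solution of (2) satisfies $\|\partial_Az\|_{L^2(\partial\Omega)}\le c\|f\|_{L^2(\Omega)}$, see [17, Theorem 4.24]. Hence the very weak formulation
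$$(Sq,f)=-(q,\partial_Az)_{\partial\Omega}\qquad\text{for all }f\in L^2(\Omega)$$
defines a bounded solution operator $S\colon L^2(\partial\Omega)\to L^2(\Omega)$. For $q\in H^{1/2}(\partial\Omega)$, it gives the weak solution.

By strong convexity of the cost, (1) has a unique optimal control $\bar q$. With $\bar u=S\bar q$, it is characterized by
$$\bar q=P_{[q_a,q_b]}\big(\alpha^{-1}\partial_A\bar z\big),\qquad\bar z\in H^1_0(\Omega),\quad L\bar z=\bar u-u_d, \tag{14}$$
where $P_{[q_a,q_b]}$ is the pointwise projection. Comparison with $q=0$ gives $\|\bar u-u_d\|^2+\alpha\|\bar q\|^2\le\|u_d\|^2$.

**Theorem 9.** *Let $\Omega\subset\mathbb R^3$ be a bounded convex domain and $L$ a symmetric elliptic system. The estimate*
$$\|\bar q\|_{H^{1/2}(\partial\Omega)}+\|\bar u\|_{H^1(\Omega)}\le c\|u_d\|_{L^2(\Omega)}\qquad\text{for all }u_d\in L^2(\Omega)$$
*holds if and only if $\lambda(K_x,L)>\frac12$ at every vertex $x$. It holds for all symmetric elliptic systems if and only if the tangent cone at each vertex is elliptic.*

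*Proof.* Under the vertex condition, the estimate follows from Theorem 6 and (14), since the projection does not increase the $H^{1/2}$ norm.

Conversely, assume the estimate. Let $q_t$ be the optimal control for $tu_d$. Then $q_t/t$ is optimal for $u_d$ with the bounds $q_a/t$ and $q_b/t$. As $t\to0$, these admissible sets increase and their union is dense. So $q_t/t$ converges in $L^2(\partial\Omega)$ to the unconstrained optimal control, which inherits the estimate.

Let $z$ solve (2) for a given $f$. By (14), $q=\alpha^{-1}\partial_Az$ is the unconstrained optimal control for $u_d=Sq-f$, and $\|u_d\|\le c\|f\|$. This proves statement 3 of Theorem 6. The last assertion follows from Theorem 7. ∎

## 5 Discretization of the optimal control problem

In this section $\Omega$ is a convex polyhedron, and $\lambda_*$ is the minimum of $\lambda(K_x,L)$ over its vertices. We use continuous linear elements on nested, shape regular, quasi-uniform meshes of size $h\simeq2^{-j}$.

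As in [19], let $P_h^\partial$ be the $L^2(\partial\Omega)$ projection onto the discrete traces. Let $S_hq$ be the finite element function with trace $P_h^\partial q$ which satisfies $a(S_hq,v_h)=0$ for all discrete $v_h$ with zero trace. Replacing $S$ by $S_h$ gives the variational discretization [9] of (1). Its solution is denoted by $\bar q_h$.

**Theorem 10.** *For $0<\beta\le\frac12$, consider the estimate*
$$\|\bar q-\bar q_h\|_{L^2(\partial\Omega)}\le ch^\beta\|u_d\|_{L^2(\Omega)} \tag{15}$$
*with $c$ independent of $h$ and $u_d$. It holds with $\beta=\frac12$ if $\lambda_*>\frac12$, and it fails if $\beta>\lambda_*$. In particular, on every convex polyhedron it fails for some symmetric elliptic system and some $\beta<\frac12$.*

*Proof.* Let $\lambda_*>\frac12$, let $z$ solve (2), and let $i_h$ be the Lagrange interpolation. As in [19, Section 5], we have the representation
$$(S_hq-Sq,f)=a(z-i_hz,S_hq)+(\partial_Az-P_h^\partial\partial_Az,q)_{\partial\Omega}.$$
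Comparison with the nodal extension by zero gives $\|\nabla S_hq\|\le ch^{-1/2}\|q\|$. By Theorem 6 we get $\|S-S_h\|\le ch^{1/2}$. Adding the continuous and the discrete variational inequality yields
$$\alpha\|\bar q-\bar q_h\|\le\|S^*(S\bar q-u_d)-S_h^*(S_h\bar q-u_d)\|\le ch^{1/2}\|u_d\|.$$

Now assume (15). For fixed $h$, the scaling argument of Theorem 9 transfers it to the unconstrained problem. There $\bar q_h$ is a discrete trace. For $p\ge2$, an inverse estimate on consecutive meshes gives
$$\|\bar q_h-\bar q_{2h}\|_{L^p(\partial\Omega)}\le ch^{\beta+2/p-1}\|u_d\|.$$
Summation shows $\bar q\in L^p(\partial\Omega)$ for all $p<2/(1-\beta)$. As in Theorem 9, the same then holds for $\partial_Az$, for every $f\in L^2(\Omega)$.

Take for $z$ the real and imaginary parts of $\chi v$, where $v$ is a homogeneous solution at a vertex with exponent $\Lambda$ and $\chi$ has small support. We obtain $\operatorname{Re}\Lambda>1-2/p$ for all these $p$, and hence $\lambda_*\ge\beta$.

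Finally, polyhedral cones are not elliptic. So Theorem 7 provides a system with $\lambda_*<\frac12$. ∎
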